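# Beating the Frank-Wolfe Rate for Density-friendly Decomposition of Supermodular Functions with Bounded Marginals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The locally-dense decomposition of a graph, or more generally of a supermodular function, is encoded by the minimum-norm point of a base polytope. Danisch, Chan and Sozio approximate this point with the Frank-Wolfe algorithm. It needs only *passes*, which sort the elements and read off their marginal values, and it guarantees root-mean-square error $\epsilon$ after $O(\epsilon^{-2})$ of them. Over general polytopes, no method that combines vertices can lower this exponent.

We show that it can be lowered for every supermodular function on $n$ elements with marginal values in $[0,1]$. A randomized modification of Frank-Wolfe needs $O(\epsilon^{-3/2}\log^{1/2}(1/\epsilon))$ passes. A second randomized algorithm uses $\tilde O(\epsilon^{-5/3})$ passes to find every element's density, and a densest subset, within additive error $\epsilon$.

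Two consequences concern exact computation. Integer-valued submodular functions with bounded marginal values can be minimized with $\tilde O(n^{5/2})$ evaluations and arithmetic operations. Also, for $\epsilon\ge n^{-3/5}$, the exact locally-dense sets at a randomly shifted grid of thresholds with spacing $\epsilon$ can be found with $\tilde O((n/\epsilon)^{5/4})$ evaluations. Both hold with constant probability.

## 1. INTRODUCTION

The locally-dense decomposition of Tatti and Gionis [25] arranges a graph into nested layers of decreasing density, starting from the densest subgraph. Danisch, Chan and Sozio [9] computed it on very large graphs by applying the Frank-Wolfe algorithm to a quadratic program. In each iteration, every edge gives its weight to its less loaded endpoint.

This method uses little about graphs. For any supermodular function $f$, an iteration sorts the elements by load and gives each one its marginal value in that order. We call this operation a *pass*. The same method therefore applies to densest supermodular subsets, tree packings and submodular minimization [4, 14].

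The price is slow convergence. When the marginal values lie in $[0,1]$, the squared error after $Q$ passes is $O(n/Q)$. For general polytopes in a cube this is the right order, as a rotation of Jaggi's example [15] shows. The minimum-norm point in the convex hull of the rows of an $n\times n$ Hadamard matrix is their centroid. Every affine combination of $Q$ rows is at squared distance at least $n/Q-1$ from it.

We prove that base polytopes escape this obstruction. Let $f$ be supermodular with marginal values in $[0,1]$, and let $r$ be its density vector. All our algorithms are randomized, and $\tilde O$ hides polylogarithmic factors.

1. With $O(\epsilon^{-3/2}\log^{1/2}(1/\epsilon))$ passes we find an affine combination $\hat r$ of vertices with $\mathbb E\|\hat r-r\|_2^2\le\epsilon^2n$ (Theorem 4.3). Up to logarithms, the rate improves from $n/Q$ to $n/Q^{4/3}$.
2. With $\tilde O(\epsilon^{-5/3})$ passes we obtain, with high probability, $\|\hat r-r\|_\infty\le\epsilon$ and a set whose density is within $\epsilon$ of the maximum (Theorem 4.9).
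3. For $\epsilon\ge n^{-3/5}$, with probability $0.9$ and $\tilde O((n/\epsilon)^{5/4})$ evaluations of $f$, we find a chain of *exact* locally-dense sets in which densities vary by at most $\epsilon$ per layer (Theorem 4.10). This is the additive form of the approximate decomposition introduced in [9].

The results transfer to minimizing a submodular function with marginal values in $[-L,L]$. Expected additive error $\epsilon nL$ takes $\tilde O(n\epsilon^{-3/2})$ evaluations. If the function is integer-valued, exact minimization takes $\tilde O(n^{5/2}L^{3/2})$ evaluations and operations, with constant success probability (Corollary 4.4). After adding one random multiple of $|S|$, with coefficient uniform in $[0,L)$, exact minimization takes $\tilde O(n^{5/4})$ evaluations with probability $0.9$.

The main idea is to draw a few random perturbations of the sorting keys once and keep them throughout the run. We show that, wherever the algorithm moves, the marginal values under these perturbations are on average insensitive to small changes of the keys. The outcome of a pass can then be predicted, and the algorithm pays only for its prediction errors.

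**Related work.** The link with the minimum-norm base is due to Fujishige [12]. The closest earlier results have quadratic dependence on $1/\epsilon$. They include the analyses of Frank-Wolfe and iterated peeling by Harb, Quanrud and Chekuri [14], and of Wolfe's algorithm by Chakrabarty, Jain and Kothari [6].

For a densest subset of density $\rho^*$, the bound of Chekuri, Quanrud and Torres [8] reads $O(\rho^*\epsilon^{-2}\log n)$ iterations in our normalization. Axelrod, Liu and Sidford [3] minimize a submodular function with values in $[-M,M]$ to error $\eta$ with $\tilde O(nM^2/\eta^2)$ evaluations. This is $\tilde O(n\epsilon^{-2})$ in our setting. Both bounds can be better than ours when $\rho^*$ or $M$ is small.

Cutting-plane methods minimize exactly with $\tilde O(n^2)$ evaluations and $\tilde O(n^3)$ further operations [19]. Ene and Nguyen [11] recently gave a strongly polynomial algorithm with these bounds. Faster rates for Frank-Wolfe variants depend on the geometry of the domain [18, 22]. Linear dependence on $1/\epsilon$ is known for explicitly given graphs [13, 21] and for matroid intersection [7]. We do not improve on those special cases.

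Our algorithms use several known ideas:

- perturbed leaders and randomized smoothing [10, 17];
- the view of Frank-Wolfe as a game [1];
- optimistic updates [23], combined with perturbations in [24];
- snapshot-based variance reduction with acceleration [2, 16].

The repeated correction in Section 3.3 follows the approach to fair cuts in [20]. Charging elements by their distance from a threshold is in the spirit of [5]. The central new ingredient is Lemma 4.2, proved by a volume argument of Alexandrov type.

Section 2 fixes definitions, Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 lists open questions.

## 2. PRELIMINARIES

Let $|V|=n$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$ for $v\notin S$, and $x(S)=\sum_{v\in S}x_v$. The coordinatewise product is $\odot$. Throughout, $f$ is supermodular and
$$f(\emptyset)=0,\qquad 0\le f(v\mid S)\le1 .$$
An example is the edge weight induced by $S$, divided by the maximum weighted degree.

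A *pass* takes an ordering of $V$ and returns the marginal value of each element with respect to its predecessors. It costs $n$ evaluations of $f$. Real arithmetic, elementary functions and uniform sampling have unit cost. We assume $0<\epsilon\le1/2$.

**Definition 2.1 (Decomposition)** *Start with $B=\emptyset$. While $B\ne V$, take the largest non-empty $A\subseteq V\setminus B$ maximizing $(f(B\cup A)-f(B))/|A|$, set $r_v$ to this ratio for $v\in A$, and add $A$ to $B$. We call $r$ the density vector. The sets $B_\lambda=\{v:r_v>\lambda\}$ are the locally-dense sets.*

**Fact 2.2 ([12])** *The vector $r$ is the minimum-norm point of*
$$\mathcal B(f)=\{x:x(S)\ge f(S)\text{ for all }S,\ x(V)=f(V)\},$$
*and $r(B_\lambda)=f(B_\lambda)$ for every $\lambda$.*

Thus $r\in[0,1]^V$, and $\langle x-r,r\rangle\ge0$ for all $x\in\mathcal B(f)$. The maximum of $f(S)-\lambda|S|$ is $\sum_v(r_v-\lambda)^+$. It is attained at $B_\lambda$, and only there if no $r_v$ equals $\lambda$.

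**Problem Definition.** Approximate $r$, or compute locally-dense sets exactly, using few passes or evaluations.

### 2.1 Properties of Greedy Vectors

It is convenient to work with submodular functions. Call $h$ *admissible* if it is submodular, $h(\emptyset)=0$, and the marginal values of each element lie in a subinterval of $[-2,2]$ of length $1$. For example, $-f$ is admissible.

For $p\in\mathbb R^V$, sort $V$ by decreasing $p_v$, breaking ties by a fixed order. The *greedy vector* $y(p)$ lists the marginal values of $h$ in this order. The Lovász extension of $h$ is $F(p)=\langle y(p),p\rangle$.

**Fact 2.3 (see [4])** *The function $F$ is convex and piecewise linear. It satisfies $F(\mathbf 1_S)=h(S)$ and $\langle y(q),p\rangle\le F(p)$ for all $p,q$. Let $S_\theta=\{v:p_v\ge\theta\}$. If $p\in[0,1]^V$, then $F(p)=\int_0^1h(S_\theta)\,d\theta$. If $h=-f$, then for every $p$ we have $-y(p)\in\mathcal B(f)$ and*
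$$F(p)+\langle r,p\rangle=\int_{\mathbb R}\big(r(S_\theta)-f(S_\theta)\big)\,d\theta\ \ge 0. \tag{1}$$

**Lemma 2.4 (Comparison)** *If $q_v-p_v\ge q_x-p_x$ for all $x\in V$, then $y_v(q)\ge y_v(p)$.*

PROOF. Every predecessor of $v$ under $q$ is also a predecessor under $p$. Apply submodularity. □

**Definition 2.5 (Sensitivity)** *For $\rho\ge0$, let $\kappa_v(p,\rho)=y_v(p+\rho\mathbf 1_v)-y_v(p-\rho\mathbf 1_v)$.*

Sensitivity lies in $[0,1]$ and is non-decreasing in $\rho$. Lemma 2.4 also gives
$$\kappa_v(p,\rho)\le\kappa_v(q,3\rho)\quad\text{whenever }\|p-q\|_\infty\le\rho. \tag{2}$$

## 3. ALGORITHMS

### 3.1 Frank-Wolfe with Fixed Perturbations

Take $h=-f$. Frank-Wolfe with step size $1/t$ keeps a cumulative load $u$ and repeats $u\leftarrow u-y(u)$.

We add two terms to the sorting key: a sum $Z$ of past loads, and one of $K$ fixed random vectors. Each epoch starts by computing the $K$ greedy vectors at the perturbed copies of $Z$. These serve as predictions for the rest of the epoch.

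**Algorithm 1** ESTIMATE$(f,T,K)$

1. Draw $\xi^1,\dots,\xi^K$ independently and uniformly from $[0,1]^V$. Set $u,Z\leftarrow0$.
2. For each epoch $t=1,\dots,T$:
   - Set $p^i\leftarrow Z+\xi^i$ for all $i$, and $\bar y\leftarrow\frac1K\sum_iy(p^i)$.
   - For each step $j=1,\dots,K$:
     - Set $u\leftarrow u-\bar y/K$ and record $u^j\leftarrow u$.
     - Draw a fresh uniform $i\in\{1,\dots,K\}$ and let $\Delta=y(p^i+u^j)-y(p^i)$.
     - Set $u\leftarrow u-\Delta/K$.
   - Set $Z\leftarrow Z+\frac1K\sum_ju^j$.
3. Return $\hat r=u/T$.

This takes $2KT$ passes, with $O(n\log n)$ operations per pass.

### 3.2 Detecting Small Sets

An average error guarantee can overlook a small dense set. Our second algorithm minimizes an admissible $h$, on at most $n$ elements, with an error proportional to the size of the minimizer.

It keeps multiplicative weights $u_v\in(0,1]$ and their running maxima $\mu_v$. For a vector $d$, the operation MOVE$(d)$ sets, for each $v$,
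$$u_v\leftarrow\min\{1,\ u_ve^{2d_v},\ \sqrt{u_v\mu_v}\,e^{d_v}\},\qquad\text{and then}\qquad\mu_v\leftarrow\max\{\mu_v,u_v\}.$$
A weight thus grows at half speed while it is setting a new record. This will pay for scaling its perturbation with $\mu_v$.

Given $T$ and $\tau\in(0,1/2)$, let $\mu_0=\tau/(2n)$. For a sufficiently large absolute constant $C$, let $K$ be the least positive integer with
$$K^{3/2}\ge CT\Lambda^2,\qquad\text{where }\Lambda=\ln(2nTK/\tau). \tag{3}$$
Then $K=O(T^{2/3}\log^{4/3}(nT/\tau))$.

**Algorithm 2** SMALLSET$(h,T,\tau)$

1. Draw $\xi^1,\dots,\xi^K$ as before. Set $Z\leftarrow0$ and $u,\mu\leftarrow\mu_0\mathbf 1$.
2. Run line 2 of Algorithm 1 with two changes:
   - At the start of an epoch, set $p^i\leftarrow Z+\frac1{16}\mu\odot\xi^i$.
   - Replace the two updates of $u$ by MOVE$(-\bar y/K)$ and MOVE$(-\Delta/K)$.
3. Sort by decreasing $Z$. Return the prefix, possibly empty, with the least value of $h$.

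### 3.3 Nearly Stable Subsets

The next notion relaxes the definition of a locally-dense set in [25]. It plays the role that stable subsets play in [9].

**Definition 3.1 (Nearly Stable Subset)** *Let $X\subseteq U\subseteq Y$. The set $U$ is $(\lambda,\delta)$-stable in $[X,Y]$ if*

*(a) $f(U\cup A)-f(U)<(\lambda+\delta)|A|$ for all non-empty $A\subseteq Y\setminus U$, and*

*(b) $f(U)-f(U\setminus A)>(\lambda-\delta)|A|$ for all non-empty $A\subseteq U\setminus X$.*

Let $0<\delta\le1$. If $\lambda>1$ we can take $U=X$, and if $\lambda<0$ we can take $U=Y$. Otherwise put $g(S)=\lambda|S|-f(S)$. We alternately add and remove elements, charging a slowly rising fee $c$ for each change.

**Algorithm 3** STABLE$(X,Y,\lambda,\delta,\tau)$

1. Set $J=\lceil\log_2(n/\tau)\rceil$, $\gamma=\delta/(4J)$ and $T=\lceil8\ln(2n/\tau)/\gamma\rceil$. Set $U\leftarrow X$ and $c\leftarrow0$.
2. Repeat $J$ times:
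   - Set $c\leftarrow c+\gamma$. Run SMALLSET on $h(A)=g(U\cup A)-g(U)+c|A|$, for $A\subseteq Y\setminus U$. Add its output to $U$.
   - Set $c\leftarrow c+\gamma$. Run SMALLSET on $h(A)=g(U\setminus A)-g(U)+c|A|$, for $A\subseteq U\setminus X$. Remove its output from $U$.
3. Return $U$.

Both functions $h$ are admissible. Each of their greedy vectors can be read from the values of $f$ on one chain between $X$ and $Y$, at a cost of $O(|Y\setminus X|)$ evaluations. The algorithm uses $\tilde O(\delta^{-5/3})$ such chains.

## 4. ANALYSIS

We first bound prediction errors by sensitivities, and show that random perturbations make the sensitivities small. We then derive the convergence rates and the exact results.

### 4.1 Sensitivity under Random Perturbations

In this subsection $h$ is any admissible function.

**Lemma 4.1 (Prediction Error)** *Let $p,u\in\mathbb R^V$ and $w\in\mathbb R^V_{\ge0}$. Put $y'=y(p+u)$ and $\Delta=y'-y(p)$. Then*
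$$-\langle y',u\rangle+\sum_vw_v\Delta_v^2\ \le\ F(p)-F(p+u)+\sum_vw_v\,\kappa_v(p,2w_v).$$

PROOF. Let $d=w\odot\Delta$, so that $|d_v|\le w_v$. By Fact 2.3,
$$F(p+u)-F(p)-\langle y',u\rangle+\sum_vw_v\Delta_v^2=\langle\Delta,p+d\rangle\le F(p+d)-F(p)-\langle y(p),d\rangle .$$

Move from $p$ to $p+d$ one coordinate at a time, in non-decreasing order of $w_v$. Let $q$ be the point reached just after changing coordinate $v$. By convexity, that change increases $F$ by at most $y_v(q)d_v$.

We have $\|q-p\|_\infty\le w_v$. By Lemma 2.4, both $y_v(q)$ and $y_v(p)$ lie between $y_v(p-2w_v\mathbf 1_v)$ and $y_v(p+2w_v\mathbf 1_v)$. Hence $(y_v(q)-y_v(p))d_v\le w_v\kappa_v(p,2w_v)$. Sum over $v$. □

The iterates depend on the perturbations, so a bound on the expected sensitivity at a fixed point is not enough. We need a tail bound that survives a union bound over all points.

**Lemma 4.2 (Exponential Moment)** *Fix $z\in\mathbb R^V$, $\sigma\in\mathbb R^V_{\ge0}$, $\rho>0$, and a set $W$ on which $\sigma$ is positive. If $\xi$ is uniform in $[0,1]^V$, then*
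$$\mathbb E\exp\Big(\frac14\sum_{v\in W}\kappa_v(z+\sigma\odot\xi,\rho)\Big)\le\prod_{v\in W}\Big(1+\frac\rho{\sigma_v}\Big).$$

PROOF. Condition on the coordinates outside $W$. The other coordinates of $p=z+\sigma\odot\xi$ are uniform in a box with sides $\sigma_v$. Map this box into $\mathbb R^W$ by $\Gamma(p)_v=p_v+\phi_v(p)$, where
$$\phi_v(p)=\frac12\int_{-\rho}^{\rho}y_v(p+s\mathbf 1_v)\,ds=\frac{F(p+\rho\mathbf 1_v)-F(p-\rho\mathbf 1_v)}2 .$$
The map $\Gamma$ is continuous and piecewise linear. Each $\phi_v$ ranges over an interval of length at most $\rho$, so the image has volume at most $\prod_{v\in W}(\sigma_v+\rho)$.

The function $\phi_v$ inherits the comparison property of Lemma 2.4, and this makes $\Gamma$ injective. Indeed, if $p\ne q$, we may assume that the largest coordinate of $q-p$ is positive. If it is attained at $v$, then $\Gamma(q)_v>\Gamma(p)_v$.

Almost everywhere, the Jacobian of $\phi$ has diagonal entries $a_v=\kappa_v(p,\rho)/2\le1/2$. Comparison in the direction $-\mathbf 1_x$, for $x\ne v$, shows that its off-diagonal entries are non-positive. Comparison in the direction $\mathbf 1_W$ shows that its row sums are non-negative. Therefore
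$$D\Gamma=\operatorname{diag}(1+a_v)\,(I-P),$$
where $P$ is non-negative with zero diagonal, and row $v$ of $P$ sums to at most $b_v=a_v/(1+a_v)\le1/3$.

It follows that $(P^k)_{vv}\le b_v3^{1-k}$. Using $\ln(1+a_v)\ge b_v\ge\kappa_v(p,\rho)/3$, we obtain
$$\ln\det D\Gamma=\sum_v\ln(1+a_v)-\sum_{k\ge2}\frac{\operatorname{tr}P^k}k\ \ge\ \frac34\sum_vb_v\ \ge\ \frac14\sum_{v\in W}\kappa_v(p,\rho).$$

By injectivity, the integral of $\det D\Gamma$ over the box is the volume of the image. Divide by the volume of the box. □

### 4.2 Rate of Convergence

**Theorem 4.3 (Mean-Square Convergence)** *If $K^2\ge2T\ln(101\,T^2K)$, then Algorithm 1 satisfies $\mathbb E\|\hat r-r\|_2^2\le4n/T^2$. Hence, for every supermodular $f$ with marginal values in $[0,1]$, it achieves $\mathbb E\|\hat r-r\|_2^2\le\epsilon^2n$ with $O(\epsilon^{-3/2}\log^{1/2}(1/\epsilon))$ passes.*

PROOF. Put $\eta=1/K$. A step changes each $u_v$ by at most $2\eta$, so $\|Z\|_\infty\le2T^2$ throughout. Define
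$$H=\max_z\sum_{i=1}^K\sum_v\kappa_v(z+\xi^i,3\eta),$$
where $z$ ranges over the points of $\eta\mathbb Z^V$ with $\|z\|_\infty\le2T^2$. There are at most $(5T^2K)^n$ such points. By Lemma 4.2 and independence,
$$\mathbb E\,e^{H/4}\le(5T^2K)^n(1+3\eta)^{nK}\le(101\,T^2K)^n .$$
Jensen's inequality gives $\mathbb EH\le4n\ln(101\,T^2K)$. By (2), every epoch has $\sum_{i,v}\kappa_v(p^i,\eta)\le H$.

Now fix the perturbations and let
$$G(Z)=\frac1K\sum_i\big(F(Z+\xi^i)+\langle r,Z+\xi^i\rangle\big).$$
This function is convex, and it is non-negative by (1). Since $|y_v+r_v|\le1$, we have $G(0)\le n$.

After $k$ steps in total, define the error $e=u-k\eta r$. Consider step $k+1$, and put
$$e^+=e-\eta(\bar y+r)=u^j-(k+1)\eta r .$$
The new error is $e'=e^+-\eta\Delta$. Expanding both squares around $e^+$ gives
$$\tfrac12\|e'\|^2-\tfrac12\|e\|^2\le-\eta\langle\bar y+\Delta+r,\ e^+\rangle+\tfrac12\eta^2\|\Delta\|^2 .$$

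The vector $e^+$ is determined before $i$ is drawn. Over the choice of $i$, the vector $\bar y+\Delta$ has the same mean as $y'=y(p^i+u^j)$. Moreover $\langle y'+r,r\rangle\le0$, because $-y'\in\mathcal B(f)$. So the expected increase of $\frac12\|e\|^2$ is at most
$$\eta\,\mathbb E_i\Big[-\langle y'+r,u^j\rangle+\frac\eta2\|\Delta\|^2\Big]\le\eta\Big(G(Z)-G(Z+u^j)+\frac H{2K^2}\Big),$$
by Lemma 4.1 with $w_v=\eta/2$.

Sum over the $K$ steps of an epoch and use the convexity of $G$. The expectation of $\frac12\|e\|^2+G(Z)$ grows by at most $H/(2K^2)$ per epoch. Averaging over the perturbations, at the end of every epoch we have
$$\mathbb E\big[\tfrac12\|e\|^2+G(Z)\big]\le n+\frac{T\,\mathbb EH}{2K^2}\le2n. \tag{4}$$
At termination $e=T(\hat r-r)$. For the last claim, take $T=\lceil2/\epsilon\rceil$ and the least permitted $K$. □

**Corollary 4.4 (Submodular Minimization)** *Let $g$ be submodular with marginal values in $[-L,L]$. A set $S$ with $\mathbb E\,g(S)\le\min g+\epsilon nL$ can be found with $\tilde O(n\epsilon^{-3/2})$ evaluations and operations. If $g$ is integer-valued and $L\ge1$, an exact minimizer can be found with probability at least $2/3$ using $\tilde O(n^{5/2}L^{3/2})$ evaluations and operations.*

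PROOF. Run Algorithm 1 on $f(S)=(L|S|-g(S)+g(\emptyset))/(2L)$. Minimizing $g$ amounts to maximizing $f(S)-|S|/2$. Return the best prefix in decreasing order of the final $Z$.

Within an epoch the error moves by at most $2\sqrt n$ in norm, so (4) gives $\mathbb E\|e^+\|_2\le4\sqrt n$ at every step. Summing $\eta u^j$ over all steps yields
$$Z=\alpha r+\zeta,\qquad\alpha=T(T+\eta)/2,\qquad\mathbb E\|\zeta\|_1\le4nT .$$

Let $S=\{v:Z_v\ge\alpha/2+\theta\}$ with $\theta$ uniform in $[0,T]$. Since $F(Z)+\langle r,Z\rangle\le G(Z)+n$, equations (1) and (4) give $\mathbb E[r(S)-f(S)]\le3n/T$.

Each $v\in S\triangle B_{1/2}$ has $|r_v-1/2|\le(|\zeta_v|+T)/\alpha$. These terms sum to at most $10n/T$ in expectation. Thus $f(S)-|S|/2$ is within $13n/T$ of $\sum_v(r_v-1/2)^+$ in expectation, and the expected error in $g$ is at most $26nL/T$.

Take $T=\lceil26/\epsilon\rceil$ for the first claim. For the second, take $T=\lceil78nL\rceil$ and apply Markov's inequality. □

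### 4.3 Error Proportional to the Size of the Minimizer

We turn to Algorithm 2. Write $u^{(t)},\mu^{(t)},Z^{(t)}$ for the values at the start of epoch $t$. Let $\Sigma$ be the final value of $\sum_v\mu_v$.

MOVE$(d)$ changes $\ln u_v$ by at most $2|d_v|$. During epoch $t$, each weight therefore stays within a factor $c_0=e^6$ of $u_v^{(t)}$. With the points $p^i$ of that epoch, define
$$w^{(t)}=\frac{3c_0}Ku^{(t)},\qquad\mathcal E_t=\frac1K\sum_{i,v}w_v^{(t)}\kappa_v(p^i,2w_v^{(t)}).$$

**Lemma 4.5 (Weighted Sensitivity)** *With probability at least $1-\tau/(4n)$ over the perturbations, every execution of Algorithm 2 satisfies $\sum_t\mathcal E_t\le\Sigma/4$.*

PROOF. A *scale* is a power of two $a\in[\mu_0/(2K),1]$. There are $O(\Lambda)$ scales. For a scale $a$, put $\rho=12c_0a/K$. A *pattern* of size $k\ge1$ consists of:

- sets $W\subseteq R$ with $|R|=k$;
- vectors $z,\sigma$ supported on $R$, whose entries are multiples of $\rho/2$ in $[0,T+\rho]$, with $\sigma_v\ge a/16$ on $W$.

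There are $e^{O(k\Lambda)}$ patterns of size $k$. For each of them, Lemma 4.2 gives
$$\mathbb E\exp\Big(\frac14\sum_i\sum_{v\in W}\kappa_v(z+\sigma\odot\xi^i,3\rho)\Big)\le(1+48\rho/a)^{kK}=e^{O(k)} .$$
Apply Markov's inequality and a union bound. With probability at least $1-\tau/(4n)$, all scales and patterns satisfy
$$\sum_i\sum_{v\in W}\kappa_v(z+\sigma\odot\xi^i,3\rho)=O(|R|\Lambda). \tag{5}$$
Assume this event. We split the pairs $(v,t)$ into three groups.

*Light pairs* have $u_v^{(t)}<\mu_0/K$. Since $\kappa_v\le1$ and $\mu_v\ge\mu_0$, they contribute $O(T\Sigma/K^2)$.

*Lagging pairs* are the other pairs with $Z_v^{(t)}<Tu_v^{(t)}/\sqrt K$. Epoch $t$ increases $Z_v$ by at least $u_v^{(t)}/c_0$. If $t^*$ is the last lagging epoch of $v$, then
$$\sum_{t\le t^*}u_v^{(t)}\le c_0Z_v^{(t^*)}+u_v^{(t^*)}\le\big(c_0T/\sqrt K+1\big)\mu_v^{(t^*)}.$$
Using $\kappa_v\le1$ again, these pairs contribute $O(\Sigma(TK^{-3/2}+K^{-1}))$.

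For the *remaining pairs*, fix $t$ and a scale $a$. Let $W$ contain the remaining $v$ with $a\le u_v^{(t)}<2a$, and suppose it is non-empty. Then $2w_v^{(t)}\le\rho$ on $W$. Let
$$R=\{x:\mu_x^{(t)}\ge a/(4\sqrt K)\},\qquad\text{so that}\qquad W\subseteq R,\quad|R|\le4\sqrt K\,\Sigma/a .$$

For $x\notin R$ we have $0\le p_x^i\le2T\mu_x^{(t)}<Ta/(2\sqrt K)$. For $v\in W$ we have $p_v^i-\rho\ge Ta/(2\sqrt K)$, because $C$ is large enough that $\sqrt K\ge24c_0$. Thus every $x\notin R$ comes after $v$ in both orders that define $\kappa_v(p^i,\rho)$. Setting the coordinates outside $R$ to zero leaves this sensitivity unchanged.

On $R$, round $Z^{(t)}$ and $\mu^{(t)}/16$ up to multiples of $\rho/2$. This produces a pattern and moves each point by at most $\rho$ in every coordinate. By (2) and (5), the contribution of $W$ to $\mathcal E_t$ is at most
$$\frac\rho{2K}\cdot O(|R|\Lambda)=O(\Lambda\Sigma K^{-3/2}).$$

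Sum over scales, epochs and the three groups. The total is $O(\Sigma(T\Lambda^2K^{-3/2}+K^{-1}))$, with an absolute implied constant. By (3), this is at most $\Sigma/4$. □

**Lemma 4.6 (Size-Sensitive Error)** *For each fixed set $S$, the output $A$ of Algorithm 2 satisfies*
$$\mathbb E\,h(A)\le h(S)+\frac{|S|\ln(2n/\tau)}T+\tau .$$

PROOF. Let $s=\mathbf 1_S$ and
$$\Psi=\frac12\sum_v\big(u_v+\mu_v-s_v\ln(u_v\mu_v)\big).$$
Initially $\Psi\le\tau/2+|S|\ln(2n/\tau)$. At termination $\Psi\ge\Sigma/2$.

Consider one coordinate of a move. Let $u_v(\theta)$ be the weight that would result from increment $\theta$. This is non-decreasing in $\theta$. The corresponding summand of $\Psi$ has derivative $u_v(\theta)-s_v$, both below the old record and above it. Once the cap is reached, its derivative is $0\le1-s_v$. So for $|d_v|\le1/4$ the summand increases by at most
$$d_v\big(u_v(d_v)-s_v\big)\ \le\ d_v(u_v-s_v)+3u_vd_v^2 .$$

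Use the left expression for the first move of a step and the right one for the second. With $\eta=1/K$, the step increases $\Psi$ by at most
$$-\eta\langle\bar y+\Delta,\ u^j-s\rangle+\eta\sum_vw_v^{(t)}\Delta_v^2 .$$

Fix perturbations for which the conclusion of Lemma 4.5 holds, and let
$$G_t(Z)=\frac1K\sum_iF\big(Z+\tfrac1{16}\mu^{(t)}\odot\xi^i\big).$$
As before, $\bar y+\Delta$ has the same mean as $y'=y(p^i+u^j)$. Also $\langle y',s\rangle\le h(S)$. By Lemma 4.1, the expected increase in a step is at most
$$\eta\big(h(S)+G_t(Z^{(t)})-G_t(Z^{(t)}+u^j)+\mathcal E_t\big).$$
Summing over all steps and using convexity gives
$$\mathbb E\Big[\frac\Sigma2+\sum_t\big(G_t(Z^{(t+1)})-G_t(Z^{(t)})\big)\Big]\le\frac\tau2+|S|\ln\frac{2n}\tau+Th(S)+\frac{\mathbb E\Sigma}4 .$$

The function $F$ is $2$-Lipschitz in $\ell_1$, and $\mu$ never decreases. So introducing and enlarging the perturbations changes the value by at most $\Sigma/8$ in total. Removing them at the end changes it by at most another $\Sigma/8$. The sum over $t$ is therefore at least $F(Z^{(T+1)})-\Sigma/4$, and the terms in $\Sigma$ cancel.

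Since $Z^{(T+1)}/T\in[0,1]^V$, Fact 2.3 gives $h(A)\le F(Z^{(T+1)})/T$. Finally, $h(A)-h(S)\le2n$ always holds. The excluded perturbations thus add at most $\tau/2$ to the expectation. □

### 4.4 Approximating Every Density

**Lemma 4.7 (Finding Nearly Stable Subsets)** *Algorithm 3 returns a $(\lambda,\delta)$-stable set in $[X,Y]$ with probability at least $1-18\tau/\delta$.*

PROOF. For the current $U$ and $c$, define the best available gains
$$a=\max_{A\subseteq Y\setminus U}\big(g(U)-g(U\cup A)-c|A|\big),\qquad b=\max_{A\subseteq U\setminus X}\big(g(U)-g(U\setminus A)-c|A|\big).$$
Both are non-negative, and neither increases with $c$. Initially $a\le n$ and $b=0$.

Consider an adding step, and let $a,b$ be the gains before the fee is raised. Let $S$ minimize $h$, let $A$ be the output, and put $D=h(A)-h(S)\ge0$. Since $h(S)\le0$, we have $a\ge\gamma|S|$. Lemma 4.6 and the choice of $T$ then give
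$$\mathbb ED\le a/8+\tau .$$

We claim that the new gains satisfy $a'\le D$ and $b'\le b+D$. The first inequality holds because adding a further set $A'$ gains $h(A)-h(A\cup A')\le D$.

For the second, split a set to be removed into $A_1\subseteq A$ and $A_2\subseteq U\setminus X$. Removing $A_1$ gains $h(A)-h(A\setminus A_1)-2c|A_1|\le D$. What remains is a superset of $U$. By the submodularity of $g$, removing $A_2$ from it gains no more than removing $A_2$ from $U$, which gains at most $b$.

The removing step is symmetric. After both steps, the expected sum of the gains is at most
$$\Big(\frac a8+\tau\Big)+2\Big(\frac{b+a/8+\tau}8+\tau\Big)\le\frac{a+b}2+4\tau .$$
After $J$ rounds we have $\mathbb E[a+b]\le9\tau$ and $c=\delta/2$. By Markov's inequality, $a+b<\delta/2$ with the stated probability. This implies both conditions of Definition 3.1. □

**Lemma 4.8 (Nearly Stable Subsets are Sandwiched)** *Let $U$ be $(\lambda,\delta)$-stable in $[X,Y]$. If $B_{\lambda+\delta}\subseteq Y$ and $X\subseteq B_{\lambda-\delta}$, then $B_{\lambda+\delta}\subseteq U\subseteq B_{\lambda-\delta}$.*

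PROOF. Let $B=B_{\lambda+\delta}$ and $A=B\setminus U$. Supermodularity and Fact 2.2 give
$$f(U\cup A)-f(U)\ge f(B)-f(B\setminus A)\ge r(A)\ge(\lambda+\delta)|A|,$$
so $A$ is empty by (a). Now let $B=B_{\lambda-\delta}$ and $A=U\setminus B$. Then
$$f(U)-f(U\setminus A)\le f(B\cup A)-f(B)\le r(A)\le(\lambda-\delta)|A|,$$
so $A$ is empty by (b). □

**Theorem 4.9 (Coordinatewise Convergence)** *Let $f$ be supermodular with marginal values in $[0,1]$, and let $0<\beta<1$. With $\epsilon^{-5/3}\operatorname{polylog}(n/(\epsilon\beta))$ passes and probability at least $1-\beta$, one can find a vector $\hat r$ with $\|\hat r-r\|_\infty\le\epsilon$, and a non-empty set $U$ with*
$$\frac{f(U)}{|U|}\ge\max_{S\ne\emptyset}\frac{f(S)}{|S|}-\epsilon .$$

PROOF. Let $\delta=\epsilon/8$ and $k=\lceil1/\delta\rceil$. We construct $V=U_0\supseteq\dots\supseteq U_k=\emptyset$ with
$$B_{(j+1)\delta}\subseteq U_j\subseteq B_{(j-1)\delta}. \tag{6}$$
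This holds for $j=0$ and $j=k$. Given $U_i$ and $U_\ell$ with $\ell>i+1$, let $j=\lfloor(i+\ell)/2\rfloor$. Compute a $(j\delta,\delta)$-stable set $U_j$ in $[U_\ell,U_i]$, and recurse on both halves. Property (6) for $i$ and $\ell$ gives the hypotheses of Lemma 4.8, which gives (6) for $j$.

The calls at one depth work on consecutive intervals of a chain. Their orderings can be concatenated, so one pass serves all of them. There are $O(\log k)$ depths and at most $k$ calls. Taking $\tau=\beta\delta/(18(k+1))$ bounds the total failure probability by $\beta$, including one more call below.

Set $\hat r_v=j\delta$ on $U_j\setminus U_{j+1}$. By (6), $\|\hat r-r\|_\infty\le2\delta$.

Finally, let $\lambda=\max_v\hat r_v-4\delta$ and compute a $(\lambda,\delta)$-stable set $U$ in $[\emptyset,V]$. It contains $B_{\lambda+\delta}$, which is non-empty. Condition (b) with $A=U$ gives $f(U)/|U|>\lambda-\delta\ge\max_vr_v-7\delta$. By Definition 2.1, $\max_vr_v$ is the maximum density. □

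### 4.5 Exact Locally-Dense Sets

Few densities lie near a random threshold, so high accuracy is needed for only a few elements. We resolve the last of them with the algorithm of [11], which minimizes a submodular function on $k$ elements exactly, in polynomial time and with $\tilde O(k^2)$ evaluations.

**Theorem 4.10 (Exact Sets at Random Thresholds)** *Let $f$ be supermodular with marginal values in $[0,1]$, let $n^{-3/5}\le\epsilon\le1/2$, and let $\theta$ be uniform in $[0,\epsilon)$. A polynomial-time algorithm making $\tilde O((n/\epsilon)^{5/4})$ evaluations computes exactly all the sets $B_\lambda$ with $\lambda\in(\theta+\epsilon\mathbb Z)\cap[0,1]$. It succeeds with probability at least $0.9$ over $\theta$ and its own random choices.*

PROOF. Put $N=n/\epsilon$ and $\delta_*=N^{-3/8}$. The assumption on $\epsilon$ gives $\delta_*\le\epsilon$. Let $k(\delta)$ count the pairs of an element $v$ and a threshold $\lambda$ with $|r_v-\lambda|\le2\delta$. Then $\mathbb E\,k(\delta)\le4N\delta$.

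We process $\delta=\epsilon,\epsilon/2,\dots$, stopping at the first value that is at most $\delta_*$. For each threshold we maintain sets $X,Y$ with
$$B_{\lambda+2\delta}\subseteq X\subseteq B_\lambda\subseteq Y\subseteq B_{\lambda-2\delta}. \tag{7}$$
The sets $Y\setminus X$ then have total size at most $k(\delta)$.

For $\delta=\epsilon$, apply Theorem 4.9 and take $X=\{v:\hat r_v>\lambda+\epsilon\}$ and $Y=\{v:\hat r_v>\lambda-\epsilon\}$. This costs $\tilde O(N\epsilon^{-2/3})$ evaluations.

At each later $\delta$, work in the previous interval $[X,Y]$. The new $X$ is a $(\lambda+\delta,\delta)$-stable set, and the new $Y$ is a $(\lambda-\delta,\delta)$-stable set. Lemma 4.8 restores (7). An inverse-polynomial choice of $\tau$ makes all calls succeed with probability at least $0.99$.

On that event, the stage costs $\tilde O(k(2\delta)\,\delta^{-5/3})$ evaluations. The sum of these bounds has expectation
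$$\tilde O\Big(\sum_\delta N\delta^{-2/3}\Big)=\tilde O\big(N\delta_*^{-2/3}\big)=\tilde O\big(N^{5/4}\big).$$
By Markov's inequality, with probability at least $0.95$ both this sum is $\tilde O(N^{5/4})$ and the final $k(\delta)$ is $O(N^{5/8})$.

Now maximize $f(S)-\lambda|S|$ exactly in each interval $[X,Y]$. Almost surely the unique maximizer is $B_\lambda$. These computations cost $\tilde O(k(\delta)^2)=\tilde O(N^{5/4})$ evaluations in total. The algorithm stops if it exceeds its budget. □

Together with $\emptyset$ and $V$, these sets form a subchain of the exact decomposition, and densities within each layer differ by at most $\epsilon$. The input is arbitrary here, since the algorithm chooses $\theta$ itself.

The theorem also gives a smoothed bound for submodular minimization. Let $g$ have marginal values in $[-L,L]$, and let $\nu$ be uniform in $[0,2\epsilon L)$. Under the transformation in Corollary 4.4, the minimizer of $g(S)+\nu|S|$ is almost surely $B_{1/2+\nu/(2L)}$. For the same range of $\epsilon$, it is found with probability at least $0.9$ using $\tilde O((n/\epsilon)^{5/4})$ evaluations.

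## 5. CONCLUSION AND FUTURE WORK

For supermodular functions with marginal values in $[0,1]$, the passes used by Frank-Wolfe support convergence faster than $\epsilon^{-2}$. We obtained exponent $3/2$ for root-mean-square error and $5/3$ for coordinatewise error.

We have not proved that either exponent is optimal. The gap between them comes from the lagging elements in Lemma 4.5. A version of Algorithm 3 with $\tilde O(1/\delta)$ passes would turn the proof of Theorem 4.10 into a bound of $\tilde O(n/\epsilon)$ evaluations. It also remains open whether randomization is necessary, and whether the bounds can be scaled by $\rho^*$ as in [8]. The algorithms have not been tested experimentally.

## 6. REFERENCES

[1] J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. In *NeurIPS*, 2017.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

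[3] B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. In *SODA*, 2020.

[4] F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3), 2013.

[5] A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. In *SODA*, 2018.

[6] D. Chakrabarty, P. Jain, and P. Kothari. Provable submodular minimization using Wolfe's algorithm. In *NeurIPS*, 2014.

[7] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong. Faster matroid intersection. In *FOCS*, 2019.

[8] C. Chekuri, K. Quanrud, and M. R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. In *SODA*, 2022.

[9] M. Danisch, T-H. H. Chan, and M. Sozio. Large scale density-friendly graph decomposition via convex programming. In *WWW*, 2017.

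[10] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 2012.

[11] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[12] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[13] E. Harb, K. Quanrud, and C. Chekuri. Faster and scalable algorithms for densest subgraph and decomposition. In *NeurIPS*, 2022.

[14] E. Harb, K. Quanrud, and C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. In *ESA*, 2023.

[15] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[16] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

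[17] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[18] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NeurIPS*, 2015.

[19] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.

[20] J. Li, D. Nanongkai, D. Panigrahi, and T. Saranurak. Near-linear time approximations for cut problems via fair cuts. In *SODA*, 2023.

[21] T. D. Nguyen and A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. In *ICML*, 2024.

[22] S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.

[23] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.

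[24] A. S. Suggala and P. Netrapalli. Follow the perturbed leader: Optimism and fast parallel algorithms for smooth minimax games. In *NeurIPS*, 2020.

[25] N. Tatti and A. Gionis. Density-friendly graph decomposition. In *WWW*, 2015.
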